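# A short common proof of superlinear convergence of Broyden's method and the BFGS algorithm under Kantorovich-type assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lui and Nataj proved that Broyden's method and the BFGS algorithm, with unit steps, converge superlinearly to a locally unique solution whose existence is not assumed. Their hypotheses are explicit bounds on the initial residual, on the Lipschitz constant of the Jacobian near the initial point, and on the error of the initial matrix. For BFGS, that matrix is the exact Hessian, which is positive definite. We give one short, self-contained proof of both results, with the original constants. It consists of one matrix lemma, one induction on two inequalities and one telescoping sum. It also shows that the restrictions in the BFGS theorem which involve the dimension and an upper bound on the Hessian can be dropped.

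**Keywords:** Broyden; BFGS; Quasi-Newton; Kantorovich-type assumptions; Superlinear convergence

## 1. Introduction

Kantorovich's theorem on Newton's method deduces the existence of a root, and convergence to it, from information near the initial point. For Broyden's method [2], a result of this kind goes back to Dennis [3]. Lui and Nataj [1] obtained such results, with superlinear convergence, for both Broyden's method (their Theorems 3.1 and 3.2) and the BFGS algorithm (their Theorems 4.1 and 4.2). Each method is handled there by its own six-part induction, with eight and eleven side conditions on the constants, respectively. Superlinear convergence requires a further argument, for which, in the BFGS case, the reader is sent to other sources.

The other known proofs follow two lines. The first, due to Broyden, Dennis and Moré [4,5], telescopes a Frobenius distance to the Jacobian at a given solution. See [6,7] for versions with explicit rates. That Jacobian does not satisfy the secant equation, so the update must be analysed under perturbation, which is laborious for BFGS. The second line, for symmetric updates, uses the trace and log-determinant potential of Byrd and Nocedal [8]. Here the work closest to ours is that of Rodomanov and Nesterov [9,10], who compare the BFGS matrix with the mean Hessian over the current step. They use matrix order inequalities for linear convergence. For superlinear convergence they add a log-determinant potential and scalar estimates for its decrease.

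The purpose of this article is to prove all four theorems of [1] by a single argument. We compare the quasi-Newton matrix $A$ with the mean Jacobian $J$, and for BFGS we weight the difference by $A$ itself. The resulting error $A^{-1/2}(A-J)A^{-1/2}$ is affine in $J$, so changing $J$ costs only a triangle inequality. It also has the same eigenvalues as a matrix on which the update acts by an orthogonal projection. Its spectral norm then gives convergence, and its Frobenius norm gives superlinear convergence. No perturbation analysis of the update, determinant or logarithm is needed.

The ingredients are not new. Mean Jacobians appear in [9,10] and, for Broyden's method, in [11]. The projection identities and the telescoping idea are classical [4,5]; see also [13] for BFGS on quadratics. That BFGS preserves bounds on relative eigenvalues is due to Fletcher [12]. The changes of variables are those of [1]. Our contribution is to combine these through the above error, which lets the elementary argument for Broyden's method cover BFGS too.

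The rest of this section contains the notation and the matrix lemma. Section 2 treats both methods when the Jacobian at the initial point is the identity. Sections 3 and 4 obtain the theorems of [1] by a change of variables, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean vector norm and the spectral matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. Thus $\|X\|_F\le\sqrt N\|X\|$ for an $N\times N$ matrix $X$. The open ball with center $x$ and radius $r$ is $B_r(x)$, and SPD means symmetric positive definite. Given $x_0$ and $A_0$, both methods compute

$$
s_n=-A_n^{-1}F(x_n),\qquad x_{n+1}=x_n+s_n,\qquad y_n=F(x_{n+1})-F(x_n),
$$

and stop if $F(x_n)=0$. The matrix $A_{n+1}$ is the value at $(A,s,y)=(A_n,s_n,y_n)$ of

$$
A_+=A+\frac{(y-As)s^T}{\|s\|^2}\quad\text{(Broyden)},\qquad
A_+=A-\frac{Ass^TA}{s^TAs}+\frac{yy^T}{y^Ts}\quad\text{(BFGS)}.
$$

Superlinear convergence to $x^*$ means that $\|x_{n+1}-x^*\|/\|x_n-x^*\|\to0$.

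Define the error

$$
E(A,J)=\begin{cases}A-J&\text{(Broyden)},\\ A^{-1/2}(A-J)A^{-1/2}&\text{(BFGS, with $A$ SPD)}.\end{cases}
$$

Let $\mathcal K$ be the set of matrices $X$ with $\|X-I\|\le1/4$, required also to be symmetric in the BFGS case. Their singular values lie in $[3/4,5/4]$, and the symmetric ones are SPD. Since $\|A^{\pm1/2}\|^2=\|A^{\pm1}\|$ for SPD $A$, we have for both methods

$$
\|E(A,J')-E(A,J)\|\le\tfrac43\|J'-J\|\qquad\text{if }A\in\mathcal K,\tag{1.1}
$$

and, whenever $E(A,J)$ is defined,

$$
\|A-J\|\le(1+\|A-I\|)\,\|E(A,J)\|.\tag{1.2}
$$

**Lemma 1.1.** *Let $A,J\in\mathcal K$, $s\ne0$ and $y=Js$. Then $A_+$ is well defined, it is SPD in the BFGS case, and*

$$
\|E(A_+,J)\|\le\|E(A,J)\|,\qquad
\|E(A_+,J)\|_F^2\le\|E(A,J)\|_F^2-\frac{\|(A-J)s\|^2}{3\|s\|^2}.
$$

**Proof.** Let $u$ be a unit vector and $P=I-uu^T$. Multiplication by $P$ on either side increases neither matrix norm. Pythagoras' theorem, applied to the rows of any matrix $X$, gives

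$$
\|PXP\|_F^2\le\|XP\|_F^2=\|X\|_F^2-\|Xu\|^2.\tag{1.3}
$$

For Broyden's update, take $u=s/\|s\|$. Then $A_+-J=(A-J)P$, and both inequalities follow.

For BFGS, the denominators are positive because $A$ and $J$ are SPD. Put $S=J^{1/2}$, $u=Ss/\|Ss\|$ and $C=S^{-1}AS^{-1}$. Then

$$
C_+:=S^{-1}A_+S^{-1}=C-\frac{Cuu^TC}{u^TCu}+uu^T.
$$

Hence $C_+u=u$ and $C_+PC^{-1}=I-Cuu^T/(u^TCu)$. As $u^TP=0$, this gives $C_+(PC^{-1}P+uu^T)=P+uu^T=I$. So $C_+$ is the inverse of a positive semidefinite matrix. It follows that $C_+$ and $A_+$ are SPD, and that

$$
I-C_+^{-1}=P(I-C^{-1})P.
$$

The matrices $I-C^{-1}=I-SA^{-1}S$ and $E(A,J)=I-A^{-1/2}JA^{-1/2}$ are symmetric, and both are similar to $I-A^{-1}J$. They therefore have the same spectral norm and the same Frobenius norm. The same holds for $I-C_+^{-1}$ and $E(A_+,J)$. This proves the first inequality. The second follows from (1.3) with $X=I-C^{-1}$, because

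$$
\|Xu\|^2=\frac{\|SA^{-1}(A-J)s\|^2}{\|Ss\|^2}
\ge\frac{(3/4)(4/5)^2}{5/4}\,\frac{\|(A-J)s\|^2}{\|s\|^2}
\ge\frac{\|(A-J)s\|^2}{3\|s\|^2}.\qquad\square
$$

## 2. Normalized iteration

In this section the iteration is either of the two methods. We first show convergence, and then that it is superlinear.

**Theorem 2.1.** *Let $\Omega\subset\mathbb R^N$ be open, $F:\Omega\to\mathbb R^N$ be $C^1$, $\overline{B_R(x_0)}\subset\Omega$ and $F'(x_0)=I$. Suppose $F'$ has Lipschitz constant $L$ on $B_R(x_0)$, and*

$$
\|F(x_0)\|\le\frac R4,\qquad\|A_0-I\|+LR\le\frac18.\tag{2.1}
$$

*For BFGS, suppose also that $F'$ is symmetric and $A_0=I$. Then $F$ has exactly one zero $x^*$ in $\overline{B_R(x_0)}$. The iteration is well defined, remains in $B_R(x_0)$, and either stops at $x^*$ or converges to $x^*$.*

**Proof.** Put $J_{-1}=I$ and $s_{-1}=0$. As long as the iterates lie in the ball, define

$$
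J_k=\int_0^1F'(x_k+ts_k)\,dt,\qquad\delta_k=\|J_k-J_{k-1}\|,\qquad E_k=E(A_k,J_{k-1}).
$$

For both methods $E_0=A_0-I$, and

$$
y_k=J_ks_k,\qquad F(x_{k+1})=(J_k-A_k)s_k,\qquad\delta_k\le\frac L2\big(\|s_{k-1}\|+\|s_k\|\big).\tag{2.2}
$$

The last inequality comes from comparing $J_{k-1}$ and $J_k$ with $F'(x_k)$.

**Claim.** *For every index $n$ reached by the iteration, $A_n\in\mathcal K$ and $\|F(x_n)\|\le2^{-n}R/4$.*

The case $n=0$ follows from (2.1). Suppose the claim holds up to $n$ and the iteration has not stopped. Then $0<\|s_k\|\le\frac43\|F(x_k)\|\le2^{-k}R/3$ for $k\le n$. These lengths add up to less than $2R/3$, so $x_0,\dots,x_{n+1}\in B_R(x_0)$. By (2.2),

$$
\sum_{k=0}^n\delta_k\le\frac23LR\le\frac1{12},\qquad\text{and hence}\qquad\|J_k-I\|\le\frac1{12}\quad(k\le n).\tag{2.3}
$$

Therefore

$$
\|F(x_{n+1})\|\le\Big(\frac1{12}+\frac14\Big)\|s_n\|\le2^{-n}\frac R9\le2^{-n-1}\frac R4.
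$$

Lemma 1.1 and (1.1) give $\|E_{k+1}\|\le\|E(A_k,J_k)\|\le\|E_k\|+\frac43\delta_k$ for $k\le n$. Summing, and using (2.3) and (2.1),

$$
\|E_{k+1}\|\le\|E(A_k,J_k)\|\le\|A_0-I\|+\frac89LR\le\frac18\qquad(k\le n).\tag{2.4}
$$

Let $\tau=\|A_{n+1}-I\|$. By (1.2), (2.3) and (2.4),

$$
\tau\le\|A_{n+1}-J_n\|+\|J_n-I\|\le\frac{1+\tau}8+\frac1{12}.
$$

Thus $\tau\le5/21<1/4$, and the claim is proved.

If the iteration does not stop, its step lengths are summable and its residuals tend to zero. So it either stops at, or converges to, a zero $x^*\in B_R(x_0)$. Since $\|F'-I\|\le LR\le1/8$ on the closed ball, integration along the segment from $x^*$ to $x$ gives

$$
\tfrac78\|x-x^*\|\le\|F(x)\|\le\tfrac98\|x-x^*\|,\qquad x\in\overline{B_R(x_0)}.\tag{2.5}
$$

In particular, there is no other zero in that ball. $\square$

**Theorem 2.2.** *Under the hypotheses of Theorem 2.1, if the iteration does not stop, then it converges superlinearly to $x^*$. More precisely,*

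$$
\sum_{n=0}^\infty\frac{\|F(x_{n+1})\|^2}{\|F(x_n)\|^2}\le\frac N4.\tag{2.6}
$$

**Proof.** Any two $N\times N$ matrices satisfy

$$
\|X\|_F^2-\|Y\|_F^2\le\|X+Y\|_F\|X-Y\|_F\le N\|X+Y\|\,\|X-Y\|.
$$

So (2.4) and (1.1) give $\|E(A_n,J_n)\|_F^2\le\|E_n\|_F^2+N\delta_n/3$. By Lemma 1.1 and (2.2),

$$
\frac{\|F(x_{n+1})\|^2}{\|s_n\|^2}\le3\big(\|E_n\|_F^2-\|E_{n+1}\|_F^2\big)+N\delta_n.
$$

By (2.1) and (2.3), every partial sum of the right-hand side is at most $3N/64+N/12=25N/192$. Since $\|s_n\|\le\frac43\|F(x_n)\|$, the sum in (2.6) is at most $25N/108<N/4$. Its terms tend to zero, and by (2.5) so does $\|x_{n+1}-x^*\|/\|x_n-x^*\|$. $\square$

By the inequality of arithmetic and geometric means, (2.6) also gives $\|F(x_n)\|\le(N/(4n))^{n/2}\|F(x_0)\|$ for $n\ge1$. Rates of this form are known under other hypotheses [6,7,9,10].

## 3. Broyden's method

We now remove the normalization for a system of nonlinear equations. The next statement contains Theorems 3.1 and 3.2 of [1], whose constants are checked in Section 3.1.

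**Theorem 3.1.** *Let $\Omega\subset\mathbb R^N$ be open, $F:\Omega\to\mathbb R^N$ be $C^1$, $0<r\le1/2$ and $\overline{B_r(x_0)}\subset\Omega$. Suppose $F'(x_0)$ is invertible and*

$$
\begin{aligned}
\|F'(x_0)^{-1}F(x_0)\|&\le\xi r^2,\\
\|F'(x_0)^{-1}(F'(u)-F'(v))\|&\le\frac\eta r\|u-v\|,\qquad u,v\in B_r(x_0),\\
\|I-F'(x_0)^{-1}A_0\|&\le dr,
\end{aligned}
$$

*where $\xi\le1/2$, $\eta\le1/12$ and $d\le1/12$. Then $F$ has exactly one zero $x^*$ in $\overline{B_r(x_0)}$. Broyden's iteration is well defined, and it either stops at $x^*$ or converges to $x^*$ superlinearly.*

**Proof.** Multiply $F$ and $A_0$ on the left by $F'(x_0)^{-1}$. By induction, this multiplies every $y_n$ and $A_n$ by the same matrix and leaves $s_n$ and $x_n$ unchanged. The new problem has Jacobian $I$ at $x_0$. It satisfies (2.1) with $R=r$ and $L=\eta/r$, because $\xi r^2\le r/4$ and $dr+\eta\le1/24+1/12=1/8$. Apply Theorems 2.1 and 2.2. $\square$

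### 3.1. Appendix

The constants fixed in [1, (3.8)] are

$$
\xi=\frac{11+7r}{6(2+r)^2},\qquad\eta=\frac1{6(2+r)},\qquad d=\frac{1+3r}{6(2+r)^2}.
$$

Clearly $\eta\le1/12$. For $0<r\le1/2$ we have $6(2+r)^2\ge24(1+r)$, $11+7r\le12(1+r)$ and $1+3r\le2(1+r)$. Hence $\xi\le1/2$ and $d\le1/12$.

## 4. BFGS algorithm

For minimization, the normalization must preserve symmetry. The next statement contains Theorems 4.1 and 4.2 of [1], whose hypotheses are compared with ours in Section 4.1.

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^N$ be open, $f\in C^2(\Omega)$, $F=\nabla f$, $0<r\le1/2$ and $\overline{B_r(x_0)}\subset\Omega$. Suppose the eigenvalues of $F'(x_0)$ are at least $m>0$. With $T=F'(x_0)^{-1/2}$, suppose*

$$
\|TF(x_0)\|\le ar^2,\qquad\|T(F'(u)-F'(v))T\|\le\frac\eta{\sqrt r}\|u-v\|,\quad u,v\in\overline{B_r(x_0)},
$$

*where $a\le\sqrt m/2$ and $\eta\le1/6$. Then $F$ has exactly one zero $x^*$ in $\overline{B_r(x_0)}$, and $x^*$ minimizes $f$ on this ball. The BFGS iteration with $A_0=F'(x_0)$ is well defined, and it either stops at $x^*$ or converges to $x^*$ superlinearly.*

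**Proof.** Let $G(z)=TF(x_0+Tz)$ and $R=\sqrt m\,r$. Since $\|T\|\le m^{-1/2}$, the map $z\mapsto x_0+Tz$ sends $\overline{B_R(0)}$ into $\overline{B_r(x_0)}$. The Jacobian $G'(z)=TF'(x_0+Tz)T$ is symmetric, equals $I$ at $0$, and has Lipschitz constant $L=\eta/\sqrt{mr}$ on $B_R(0)$. Moreover,

$$
\|G(0)\|\le\frac{\sqrt m\,r^2}2\le\frac R4,\qquad LR=\eta\sqrt r\le\frac1{6\sqrt2}<\frac18.
$$

So Theorems 2.1 and 2.2 apply to the BFGS iterates $(z_n,\hat A_n)$ for $G$ started from $(0,I)$.

The substitution $s=T\hat s$, $y=T^{-1}\hat y$, $A=T^{-1}\hat AT^{-1}$ preserves $y^Ts$ and $s^TAs$, and so gives $A_+=T^{-1}\hat A_+T^{-1}$. By induction, $x_n=x_0+Tz_n$ and $A_n=T^{-1}\hat A_nT^{-1}$ are the BFGS iterates for $F$. As $T$ is a fixed invertible matrix, they stop at, or converge superlinearly to, a zero $x^*\in\overline{B_r(x_0)}$ of $F$.

Finally, $\|TF'(x)T-I\|\le\eta\sqrt r<1$ on all of $\overline{B_r(x_0)}$. Thus $F'$ is SPD there and $f$ is strictly convex. So $x^*$ is the only critical point of $f$ in this ball, and it is the minimizer. $\square$

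**Example 4.1.** Let $f(x)=\frac12\|x\|^2+\frac1{30}\sum_{i=1}^N(x^{(i)})^3-b^Tx$, where $x^{(i)}$ are the coordinates of $x$, and start at the origin. The Hessian is $I$ there and has Lipschitz constant $1/5$. Theorem 4.1, with $m=1$, $r=a=1/2$ and $\eta=1/6$, applies in every dimension as soon as $\|b\|\le1/8$. The constants of [1], recalled below, require $\|b\|\le(mr)^2/2<2\cdot10^{-12}N^{-2}$.

### 4.1. Appendix

In [1], the eigenvalues of the Hessian are assumed to lie in $[m,M]$ on the whole ball, with $m\le1$. The constants there satisfy

$$
\eta<\min\Big\{\frac{\sqrt2\,m^2}{M^2},\frac16\Big\},\qquad r<\frac{\eta^2}{18432(\sqrt N+1)^2m},\qquad a=\frac{m^2}{2(\gamma mr+\mu)},
$$

where $\gamma>0$ and $\mu=(1-\eta\sqrt{mr})^{-1}>1$; see [1, (4.20)–(4.26)]. Hence $\eta\le1/6$ and $a\le m^2/2\le\sqrt m/2$, as Theorem 4.1 requires. The restrictions involving $M$ and $N$ are not used.

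## 5. Conclusion

The Kantorovich-type theorems of Lui and Nataj for Broyden's method and the BFGS algorithm follow from one property shared by the two updates. Measured against the mean Jacobian with a suitable weight, the error does not grow in the spectral norm. Its squared Frobenius norm falls by at least a fixed multiple of $\|F(x_{n+1})\|^2/\|s_n\|^2$. The first fact yields the solution and convergence to it, and the second yields the superlinear rate.

As in [1], the results are local and concern unit steps. The constants in (2.1) were chosen to keep the arithmetic short, and we have not determined the best ones. Section 2 uses the update formulas only through Lemma 1.1, so it is natural to ask which other secant updates, such as sparse ones, admit a similar lemma.
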